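# Join Trees in Generic Local Computation: A Dichotomy for Probability Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local computation obtains marginals by combination, marginalization and division on a covering join tree. This paper determines for which classes of probability potentials these operations can do without the tree. We consider every class of nonnegative potentials on a finite frame of $q$ values that contains the neutral elements and is closed under combination, marginalization and substitution of variables. There are exactly two cases. In the first, one fixed architecture with division solves all inference problems in polynomially many steps, on domains of at most $r+2$ variables, where $r$ bounds the sizes of the factor domains and of the query. In the second, there is an explicit family of problems, one for each connected graph of minimum degree at least two, on which every program built from the three operations needs domains within $q$ variables of an optimal join tree. This bound holds for programs of any length and uses no complexity assumption. The first case occurs exactly when all two-variable potentials of the class are block-rank-one and all supports are determined by their two-variable projections.

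## 1 Introduction

The method of (Lauritzen & Spiegelhalter, 1988) computes marginals of a factorized probability distribution by passing messages on a join tree. The axioms of (Shenoy & Shafer, 1990) made the method generic, and (Lauritzen & Jensen, 1997; Kohlas, 2003) extended this to the architectures that use division. In (Pouly *et al.*, 2011) it is shown that a *covering* join tree suffices for all these architectures, even without neutral elements.

The covering join tree itself remains, and its largest label decides whether inference is feasible. It is therefore natural to ask whether the tree is forced by the operations of a valuation algebra or only by the known ways of arranging them. Division makes this a real question. It allows a factor to be used many times and cancelled again, so a correct computation need not have the shape of a tree. Comparisons of architectures such as (Lepar & Shenoy, 1998) take the tree as given. In arithmetic circuits, however, division can give exponential savings (Fomin *et al.*, 2016).

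We answer the question for nonnegative potentials on a finite frame. An *algebra of potentials* is a class that contains the neutral elements and is closed under combination, marginalization and substitution of variables. The main result, Theorem 1, divides all such algebras into two kinds. For the first kind, a new architecture works on domains whose size does not depend on how the factors overlap. For the second kind, no arrangement of the three operations improves on the best join tree by more than an additive constant, on an explicit family of problems whose treewidth can be linear in the number of variables. Without division, every algebra needs join trees. Division can therefore reduce the domains from linear to constant size, and the theorem says exactly when.

Three lines of earlier work are closely related. For relations, where combination is idempotent, the corresponding question is the bounded width problem of (Feder & Vardi, 1998), solved in (Barto & Kozik, 2014). The criterion for potentials turns out to be different.

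The counting dichotomies of (Bulatov & Grohe, 2005; Bulatov, 2013; Dyer & Richerby, 2013; Cai *et al.*, 2016) separate polynomial from #P-hard languages. We take the block-rank-one condition from them. Our first kind is a proper part of their polynomial class, so we obtain no new polynomial-time cases. What is new is the exact reach of the generic operations, with an unconditional lower bound. A classification for a different model, knowledge compilation, is given in (Berkholz *et al.*, 2024).

Finally, treewidth is known to be necessary for general inference under complexity assumptions (Chandrasekaran *et al.*, 2008; Kwisthout *et al.*, 2010). Unconditional bounds for symmetric computation (Cai *et al.*, 1992; Dawar *et al.*, 2025) use specially constructed symmetric instances, which a given algebra need not contain. We replace symmetry by a cancellation in a Taylor expansion.

Our lower bounds concern programs made of the operations named above. They do not cover methods that address single entries of a table, such as conditioning, or that use other structure, such as Gaussian elimination.

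Section 2 introduces algebras of potentials and the two conditions. Section 3 defines generic programs and states the dichotomy. The new architecture is presented in Section 4, and the lower bounds are proved in Section 5.

## 2 Algebras of Potentials

### 2.1 Axiomatic

All variables have the same finite frame $\Omega$, with $q=|\Omega|\ge 2$. A *potential* with domain $d(\phi)=s$, a finite set of variables, is a function $\phi:\Omega^s\to\mathbb R_{\ge0}$. Its *support* is the set of configurations where it is positive. We use three operations:

1. *Combination:* $\phi\otimes\psi$ is the pointwise product, on the domain $d(\phi)\cup d(\psi)$.
2. *Marginalization:* for $t\subseteq d(\phi)$, the potential $\phi^{\downarrow t}$ is obtained by summing out the variables not in $t$.
3. *Inversion:* $\phi^{-1}$ equals $1/\phi$ on the support of $\phi$ and $0$ elsewhere.

The neutral element $e_s$ is the constant $1$ on $\Omega^s$. The potential $f_\phi=\phi\otimes\phi^{-1}$ is the indicator of the support of $\phi$. Potentials form a regular valuation algebra in the sense of (Kohlas, 2003; Pouly *et al.*, 2011). In particular, marginalization is transitive, and the *combination axiom* holds:
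$$(\phi\otimes\psi)^{\downarrow z}=\phi\otimes\psi^{\downarrow z\cap d(\psi)}\qquad\text{if } d(\phi)\subseteq z\subseteq d(\phi)\cup d(\psi). \tag{2.1}$$

**Definition 1** *An* algebra of potentials *is a set $\Psi$ of potentials that contains all $e_s$ and is closed under combination, marginalization and substitution of variables. A substitution may rename variables and may identify them.*

Closure under inversion is not required. Any set $\Gamma$ of potentials generates an algebra, which consists of the marginals of the networks with factors from $\Gamma$.

A nonnegative matrix is *block-rank-one* if any two of its rows are proportional or have disjoint supports. The dichotomy is governed by two conditions on $\Psi$.

**(B)** *Blocks:* Every potential of $\Psi$ on two variables is a block-rank-one matrix.

**(D)** *Decomposability:* For every $\phi\in\Psi$, a configuration $\mathbf x$ lies in the support of $\phi$ whenever $\phi^{\downarrow t}(\mathbf x^{\downarrow t})>0$ for all $t\subseteq d(\phi)$ with $|t|\le2$.

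Condition (B) extends to larger domains. If $d(\phi)=\{X\}\cup s$ with $X\notin s$, we call the functions $\phi(a,\cdot)$, for $a\in\Omega$, the *rows of $\phi$ at $X$*.

**Lemma 1** *Assume (B), and let $\phi\in\Psi$ have domain $\{X\}\cup s$. Then any two rows at $X$ are proportional or have disjoint supports. If $\phi(a,\mathbf y)>0$, then the set $C=\{b:\phi(b,\mathbf y)>0\}$ depends only on $a$, and*
$$\phi(a,\mathbf y)=\phi^{\downarrow s}(\mathbf y)\,\frac{\phi^{\downarrow\{X\}}(a)}{\sum_{b\in C}\phi^{\downarrow\{X\}}(b)}. \tag{2.2}$$

*Proof.* The matrix $G(a,b)=\sum_{\mathbf y}\phi(a,\mathbf y)\phi(b,\mathbf y)$ belongs to $\Psi$. Suppose the supports of the rows $a$ and $b$ of $\phi$ meet. Then $G(a,b)$ and $G(b,b)$ are positive, so by (B) the rows $a$ and $b$ of $G$ are proportional. Hence $G(a,a)G(b,b)=G(a,b)^2$. This is equality in the Cauchy-Schwarz inequality, so the two rows of $\phi$ are proportional.

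It follows that $C$ is the set of nonzero rows proportional to row $a$. The quotient $\phi(b,\mathbf y)/\phi^{\downarrow\{X\}}(b)$ is the same for all $b\in C$, which gives (2.2). □

### 2.2 Examples

*Weighted bijections.* Let $\Gamma$ consist of all potentials on one variable and the indicators of the relations $Y=\sigma(X)$, for permutations $\sigma$ of $\Omega$. In a connected network, one variable determines all others. Both conditions hold.

*Partial agreement.* Let $\Omega$ be the set of words of a fixed length over some alphabet. Let $\Gamma$ contain, for each position, the indicator that two words agree in this position. The positions behave as independent systems of equalities, and both conditions hold.

*Soft interactions.* A strictly positive matrix of rank at least two violates (B). This covers the Ising and Potts models. The indicator of $X\le Y$ on $\{0,1\}$ also violates (B), although the supports it generates satisfy (D).

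*Linear equations.* Indicators of linear equations modulo $2$ generate an algebra of multiples of indicators of affine subspaces. It satisfies (B) but not (D).

## 3 Generic Programs

### 3.1 Projection Problems and Join Trees

A *projection problem* consists of domains $s_1,\dots,s_m$ and a query $x\subseteq s_1\cup\dots\cup s_m$. An *input* is a list of potentials $\phi_i$ with $d(\phi_i)=s_i$, and the task is to compute
$$(\phi_1\otimes\dots\otimes\phi_m)^{\downarrow x}. \tag{3.1}$$
We write $n$ for the number of variables. The *arity* $r$ is the largest size of the query or of a domain $s_i$.

A *covering join tree* is a tree whose nodes are labeled by sets of variables, subject to two requirements. Each $s_i$, and also $x$, is contained in a label, and the nodes containing any given variable form a subtree. Let $w$ be the minimum, over all covering join trees, of the largest label size. Thus $w-1$ is the treewidth of the problem.

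**Definition 2** *A* program *for a projection problem is a finite sequence of expressions. Each is an input symbol, a neutral element on variables of the problem, or the result of one of the three operations applied to earlier expressions. The last expression is the output. The* width *is the largest size of a domain in the sequence. The program is* correct for $\Psi$ *if its output equals (3.1) for every input taken from $\Psi$.*

Intermediate results may be reused freely and need not belong to $\Psi$. The collect algorithm and the Shenoy-Shafer, Lauritzen-Spiegelhalter and HUGIN architectures are programs in this sense. On an optimal tree they have width at most $w$.

For the lower bound we use the following problems. Let $K=(V,E)$ be a connected graph of minimum degree at least two. For $T\subseteq V$, let $\partial T$ be the set of edges with exactly one end in $T$, and write $\partial v$ for $\partial\{v\}$. The variables are the edges of $K$, together with a set $P=\{P_a:a\in\Omega\}$ of $q$ *parameters*. The *network problem of $K$* has one factor with domain $\partial v\cup P$ for each $v\in V$, and its query is $P$.

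Let $w_K$ be one more than the treewidth of the line graph of $K$. The parameters occur in every domain, so the network problem has
$$w=w_K+q. \tag{3.2}$$
For cubic $K$ the arity is $q+3$. Cubic expanders have treewidth linear in their size (Grohe & Marx, 2009). Replacing each edge in a label by its two ends shows that $w_K$ is then linear in $n$.

### 3.2 The Dichotomy

**Theorem 1** *Let $\Psi$ be an algebra of potentials on a frame with $q$ elements.*

1. *If $\Psi$ satisfies (B) and (D), then every projection problem has a program that is correct for $\Psi$, has width at most $r+2$, and has $O(mn^2r^2)$ steps. The program does not depend on $\Psi$ or on $q$.*
2. *Otherwise, for every connected graph $K$ of minimum degree at least two, every program for the network problem of $K$ that is correct for $\Psi$ has width at least $w-q$. More strongly, for any finite set of programs of smaller width, there is an input from $\Psi$ on which all of them fail.*

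The last sentence covers adaptive algorithms. Such an algorithm may inspect the input in any way before choosing its operations, provided that the number of operations is bounded in terms of the projection problem. Part 1 is proved in Section 4, and Part 2 in Section 5.

The criterion has an equivalent form in the terms of constraint satisfaction. Following (Cai *et al.*, 2016), $\Psi$ is *balanced* if each of its potentials is block-rank-one for every split of its variables into row and column variables. A *majority operation* is a map $\mu:\Omega^3\to\Omega$ with $\mu(a,a,b)=\mu(a,b,a)=\mu(b,a,a)=a$.

**Corollary 1** *For an algebra of potentials $\Psi$, the following are equivalent:*

1. *For each $r$, the problems of arity $r$ have correct programs of bounded width.*
2. *The problems of arity $q+3$ have correct programs of width $o(n)$.*
3. *$\Psi$ satisfies (B) and (D).*
4. *$\Psi$ is balanced, and some majority operation, applied coordinatewise, preserves all its supports.*

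*These conditions are decidable if $\Psi$ is given by finitely many generators with rational values.*

*Proof.* Theorem 1, with cubic expanders for Part 2, gives the equivalence of the first three statements.

A class of relations closed under join, projection and substitution is preserved by a majority operation if and only if each of its relations is determined by its projections to at most two variables (Baker & Pixley, 1975; Jeavons *et al.*, 1998). Adding the equality relation affects neither property. So (D) is the majority condition, and 4 implies 3.

Assume 3. Repeated use of (2.2) shows that, on its support, each $\phi\in\Psi$ is a product of functions of single variables. Split the variables in two, and suppose that $(\mathbf x,\mathbf y)$, $(\mathbf x,\mathbf y')$ and $(\mathbf x',\mathbf y)$ lie in the support. By (B), the restriction of $(\mathbf x',\mathbf y')$ to any two variables lies in the support of the corresponding marginal. By (D), $(\mathbf x',\mathbf y')$ lies in the support of $\phi$. Rows whose supports meet therefore have equal supports, and the product form makes them proportional. This proves 4.

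Balance is decidable for finitely many rational generators (Cai *et al.*, 2016). The finitely many majority operations can be tested on the supports of the generators. □

### 3.3 Programs without Division

The first case of Theorem 1 depends on division.

**Lemma 2** *For every algebra of potentials and every projection problem, a correct program without inversion has width at least $w$.*

*Proof.* Unfold the program into an expression tree. Let $a_i$ be the number of occurrences of the $i$-th input, and let $k$ be the total number of eliminations of a variable in the tree. For $c_i$ a power of $q$, the potential $c_ie_{s_i}$ belongs to $\Psi$. On these inputs the output is the constant $q^k\prod_ic_i^{a_i}$, while (3.1) is $q^{n-|x|}\prod_ic_i$. Hence all $a_i=1$ and $k=n-|x|$.

Each variable outside $x$ must be eliminated at least once. So it is eliminated exactly once, and no variable of $x$ is eliminated. The nodes whose domain contains a given variable are therefore connected. The expression tree, labeled by its domains, is a covering join tree. □

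## 4 The Pair Architecture

The architecture is generic, so we describe it for an arbitrary regular valuation algebra. For a valuation $\phi$ with domain $\{X\}\cup s$, where $X\notin s$ and $|s|\ge2$, put
$$\kappa=\phi^{\downarrow\{X\}}\otimes\bigotimes_{Y\in s}f_{\phi^{\downarrow\{X,Y\}}}.$$
The *pair identity* is
$$\phi=\phi^{\downarrow s}\otimes\kappa\otimes\big(\kappa^{\downarrow s}\big)^{-1}. \tag{4.1}$$

**Theorem 2** *Let $\Psi$ be a subset of a regular valuation algebra, closed under combination and marginalization, in which the pair identity always holds. Then every projection problem with inputs from $\Psi$ is solved by a program of width at most $r+2$ with $O(mn^2r^2)$ steps. The program uses no neutral elements and does not depend on $\Psi$.*

*Proof.* Let $\psi_j=\phi_1\otimes\dots\otimes\phi_j$, with domain $u_j=s_1\cup\dots\cup s_j$. After stage $j$, the program stores $\psi_j^{\downarrow t}$ for all $t\subseteq u_j$ with $|t|\le2$.

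Any other marginal $\psi_j^{\downarrow z}$ can be rebuilt from this store. Start with two variables of $z$, and add the others one at a time by (4.1). This is valid because all marginals of $\psi_j$ lie in $\Psi$. It takes $O(|z|^2)$ steps, all on subsets of $z$.

Stage $1$ marginalizes $\phi_1$ directly. At stage $j>1$, transitivity and (2.1) give
$$\psi_j^{\downarrow t}=\Big(\phi_j\otimes\psi_{j-1}^{\downarrow(t\cup s_j)\cap u_{j-1}}\Big)^{\downarrow t}. \tag{4.2}$$
The marginal of $\psi_{j-1}$ is rebuilt from the previous store. All domains involved lie in $t\cup s_j$, which has at most $r+2$ elements. Each stage evaluates (4.2) for $O(n^2)$ sets $t$. At the end, $\psi_m^{\downarrow x}$ is rebuilt. □

In an idempotent algebra, (4.1) reduces to $\phi=\phi^{\downarrow s}\otimes\bigotimes_Y\phi^{\downarrow\{X,Y\}}$. The architecture then becomes an incremental form of path consistency (Montanari, 1974). For potentials, the division by $\kappa^{\downarrow s}$ corrects the weights.

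**Lemma 3** *An algebra of potentials with (B) and (D) satisfies the pair identity.*

*Proof.* Fix $\mathbf y\in\Omega^s$. If $\phi^{\downarrow s}(\mathbf y)=0$, both sides of (4.1) vanish at every $(a,\mathbf y)$. Otherwise let $C=\{a:\phi(a,\mathbf y)>0\}$. By (D), $a\in C$ if and only if $\phi^{\downarrow\{X,Y\}}(a,y_Y)>0$ for all $Y\in s$. So $\kappa(a,\mathbf y)$ equals $\phi^{\downarrow\{X\}}(a)$ for $a\in C$ and is zero otherwise. Now (4.1) is (2.2). □

Theorem 2 and Lemma 3 prove Part 1 of Theorem 1.

## 5 Lower Bounds

### 5.1 Havens

We use the following theorem of (Seymour & Thomas, 1993). In a graph of treewidth $k-1$, one can choose for each set $d$ of fewer than $k$ vertices a component $\beta(d)$ of the graph with $d$ removed, such that $d\subseteq d'$ implies $\beta(d')\subseteq\beta(d)$. Such a choice is called a *haven*.

Fix $K$ and apply this to its line graph. For every domain $d$ with fewer than $w_K$ edge variables, we obtain the vertex set $H(d)$ of a component of $K-(d\cap E)$. This component has at least one edge, and
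$$d\subseteq d'\ \Longrightarrow\ H(d')\subseteq H(d). \tag{5.1}$$
In particular $H(P)=V$. Also $v\notin H(\partial v\cup P)$, because $v$ is isolated in $K-\partial v$.

Call a program *narrow* if its width is less than $w_K$. By (3.2), we must show that finitely many narrow programs have a common failing input. We may assume that their outputs have domain $P$. Let $\mathbf p$ be the configuration of $P$ that gives $P_a$ the value $a$. The failure will always occur at $\mathbf p$.

### 5.2 Algebras Violating (B)

The plan is to perturb each factor $v$ by a parameter $\varepsilon_v$. The true marginal will contain the monomial $\prod_v\varepsilon_v$, and we show that no narrow program can produce it. The cancellation is of the kind found in loop expansions (Chertkov & Chernyak, 2006).

Fix a partition of $\Omega$ into *blocks*. Consider potentials $\eta(\varepsilon)$ that depend on $\varepsilon\in\mathbb R^V$, such that each entry is either identically zero or positive and analytic. For $T\subseteq V$, let $\eta_T$ be the coefficient of $\prod_{v\in T}\varepsilon_v$ in the Taylor expansion at $0$. It is a real function on the configurations of the domain $d$ of $\eta$. We call $\eta$ *admissible* if the following hold for all $T$:

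**(I1)** $\eta_T=0$ unless $\partial T\subseteq d$ and $T\cap H(d)=\emptyset$.

**(I2)** If an edge $X\in d$ has no end in $T$, then $\eta_T$ depends on the value of $X$ only through its block.

**(I3)** If an edge $X\in d$ has exactly one end in $T$, then the sum of $\eta_T$ over the values of $X$ in any block is zero.

**Lemma 4** *If all inputs of a narrow program are admissible, then so is its output. In particular, the coefficient of $\prod_{v\in V}\varepsilon_v$ in the output is zero.*

*Proof.* Neutral elements are admissible. Regarding $\eta$ as a function on a larger domain of the program preserves (I1) by (5.1). It also preserves (I2) and (I3), since for $\eta_T\ne0$ no new variable lies in $\partial T$.

*Combination.* We may thus assume equal domains. We have
$$(\eta\otimes\eta')_T=\sum_{T_1\sqcup T_2=T}\eta_{T_1}\eta'_{T_2}.$$
Conditions (I1) and (I2) pass to each summand. An edge with exactly one end in $T$ has one end in one of $T_1,T_2$ and none in the other. In this variable, one factor sums to zero on each block and the other is constant on each block. This gives (I3).

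*Inversion.* The support of $\eta(\varepsilon)$ is that of $\eta_\emptyset$. On it, we have the expansion
$$\eta^{-1}=\sum_{j\ge0}(-1)^j(\eta_\emptyset^{-1})^{j+1}(\eta-\eta_\emptyset)^j .$$
Only the terms with $j\le|V|$ contribute to the coefficients in question. The function $\eta_\emptyset^{-1}$ is constant on blocks in every edge variable. The three conditions are preserved by linear combinations and, as just shown, by products. So $\eta^{-1}$ is admissible.

*Marginalization.* It suffices to sum out one variable $X$. This preserves (I2) and (I3) for the other variables, and it preserves (I1) if $X\in P$. Let $X$ be an edge, and let $\eta_T\neq0$. If $X\in\partial T$, the new coefficient is zero by (I3). Otherwise $\partial T\subseteq d-\{X\}$, so the connected set $H(d-\{X\})$ lies inside $T$ or is disjoint from it. It contains $H(d)$, which is disjoint from $T$. Hence (I1) holds.

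The last claim follows from (I1) and $H(P)=V$. □

We must now find suitable admissible inputs. They need not belong to $\Psi$, but they will be reached from $\Psi$ by interpolation in exponents, a technique familiar from (Dyer & Greenhill, 2000). An *exponential sum* is a finite sum of functions $c\exp\langle\alpha,\lambda\rangle$ of a real vector $\lambda$, with real $c$ and $\alpha$. It is *positive* if it is nonempty and all its coefficients $c$ are positive.

**Lemma 5** *Suppose that $\Psi$ violates (B). Then there are a partition of $\Omega$ and inputs $\phi_v(\lambda)$ for the network problem, depending on a real vector $\lambda$, such that:*

1. *Every entry of $\phi_v(\lambda)$ is identically zero or a positive exponential sum.*
2. *If all coordinates of $\lambda$ are positive integers, then $\phi_v(\lambda)\in\Psi$.*
3. *For some linear substitution $\lambda=\lambda(\varepsilon)$, all inputs are admissible, and the true marginal at $\mathbf p$ has a nonzero coefficient at $\prod_{v\in V}\varepsilon_v$.*

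*Proof.* **The blocks.** Let $M_0\in\Psi$ be a matrix with two rows $a,b$ whose supports meet but which are not proportional. Put $G=M_0M_0^{\mathsf T}$, and let $M$ be the matrix power $G^q$. Then $M$ is symmetric and belongs to $\Psi$.

Join two nonzero rows of $M_0$ if their supports meet, and take the connected components as blocks. Call these the *proper* blocks. The zero rows, if any, form one more block. The diagonal of $G$ is positive on the proper blocks, so $M(y,z)>0$ exactly when $y$ and $z$ lie in the same proper block.

Let $\Omega_1$ be the block of $a$ and $b$. The matrices $M$, $G$ and $M_0^{\mathsf T}$ have the same kernel. Therefore the columns $a$ and $b$ of $M$ are not proportional.

**A factor with an interaction of full order.** Choose positive integers $k_y$, for $y\in\Omega_1$, such that
$$c(z)=\prod_{y\in\Omega_1}M(y,z)^{k_y}\qquad(z\in\Omega_1)$$
takes different values on different columns of $M$. This only requires avoiding finitely many hyperplanes. Let $z_0$ maximize $c$. Let $z_1$ maximize $c$ among the columns in $\Omega_1$ that are not proportional to column $z_0$. Then $c(z_1)<c(z_0)$, and $\rho=M(\cdot,z_1)/M(\cdot,z_0)$ is not constant on $\Omega_1$. Let $\tau$ be $\rho$ minus its mean on $\Omega_1$, so that $\tau\ne0$.

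For a positive integer $\ell$, define a potential on $\partial v\cup P$ by
$$\psi_v(\mathbf x,\mathbf u)=\sum_{z\in\Omega}\ \prod_{y\in\Omega_1}M(u_y,z)^{\ell k_y}\prod_{X\in\partial v}M(x_X,z),$$
where $u_y$ is the value of $P_y$. It belongs to $\Psi$. It is positive exactly when all $x_X$ and all $u_y$ with $y\in\Omega_1$ lie in one proper block.

Put $\mathbf u=\mathbf p$ and let $\ell\to\infty$. The columns proportional to column $z_0$ together contribute $C_\ell\prod_XM(x_X,z_0)$, with $C_\ell\ge c(z_0)^\ell$. Among the other columns, those equal to column $z_1$ dominate. Thus, for $\mathbf x$ with values in $\Omega_1$,
$$\log\psi_v(\mathbf x,\mathbf p)=\log C_\ell+\sum_{X\in\partial v}\log M(x_X,z_0)+\delta_v\Big(\prod_{X\in\partial v}\rho(x_X)+o(1)\Big), \tag{5.2}$$
where $\delta_v>0$ depends on $\ell$ and tends to zero.

Let $A_X$ be the operator that averages the value of $X$ over its block. On the support of $\psi_v$, define
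$$h_v=\prod_{X\in\partial v}(I-A_X)\,\log\psi_v .$$
Since $|\partial v|\ge2$, this operator annihilates constants and functions of a single variable. By (5.2),
$$h_v(\mathbf x,\mathbf p)=\delta_v\Big(\prod_{X\in\partial v}\tau(x_X)+o(1)\Big).$$
Every edge has two ends, and so
$$\sum_{\mathbf x\in\Omega_1^E}\ \prod_{v\in V}h_v(\mathbf x^{\downarrow\partial v},\mathbf p)=\Big(\prod_{v\in V}\delta_v\Big)\bigg(\Big(\sum_{y\in\Omega_1}\tau(y)^2\Big)^{|E|}+o(1)\bigg). \tag{5.3}$$
Fix $\ell$ so large that (5.3) is positive.

**The inputs.** Introduce a coordinate $\lambda_{v,J}$ for each $v\in V$ and each $J\subseteq\partial v$, and put
$$\phi_v(\lambda)=\bigotimes_{J\subseteq\partial v}\big(\psi_v^{\lambda_{v,J}}\big)^{\downarrow(\partial v-J)\cup P}.$$
Powers are taken pointwise on the support, and zeros remain zero. Properties 1 and 2 are immediate, and $\phi_v(\lambda)$ has the same support as $\psi_v$.

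Substitute $\lambda_{v,J}=(-1)^{|J|}\varepsilon_v$. At a point of the support with values in the block $C$, the factor for $J$ is
$$|C|^{|J|}\Big(1+(-1)^{|J|}\varepsilon_v\prod_{X\in J}A_X\,\log\psi_v+O(\varepsilon_v^2)\Big).$$
Multiplying over all $J$ gives
$$\phi_v=\gamma_v\big(1+\varepsilon_vh_v+O(\varepsilon_v^2)\big),$$
where $\gamma_v>0$ depends only on $C$.

Only the coefficients for $T=\emptyset$ and $T=\{v\}$ can be nonzero. The first is constant on blocks. The second sums to zero over each block in each $X\in\partial v$, by the definition of $h_v$. Since $v\notin H(\partial v\cup P)$, the input is admissible. Finally, the coefficient of $\prod_v\varepsilon_v$ in the true marginal at $\mathbf p$ is a positive multiple of (5.3). □

*Proof of Theorem 1, Part 2, when (B) fails.* Suppose that finitely many narrow programs are given, and that on each input from $\Psi$ one of them is correct. Run them on the inputs of Lemma 5.

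By induction, each entry they compute is identically zero or a quotient of positive exponential sums. So for the $i$-th program there is an exponential sum $F_i$ such that its output at $\mathbf p$ is correct if and only if $F_i(\lambda)=0$.

The exponential sum $\prod_iF_i$ vanishes at all vectors of positive integers. Distinct characters are linearly independent, so it vanishes identically. By analyticity, some $F_i$ vanishes identically. That program is then correct at $\mathbf p$ for every real $\lambda$, and in particular for $\lambda(\varepsilon)$. This contradicts Lemma 4 and Property 3 of Lemma 5. □

### 5.3 Algebras Satisfying (B) but Not (D)

In this case the obstruction lies in the supports, which can express linear equations. This phenomenon is known in universal algebra (Feder & Vardi, 1998; Kearnes & Szendrei, 2012). We give a direct proof of the form needed here.

Call a relation $R\subseteq\Omega^s$, with $s\cap P=\emptyset$, *definable* if $R=\{\mathbf x:\phi(\mathbf x,\mathbf p)>0\}$ for some $\phi\in\Psi$ with domain $s\cup P$. Up to renaming, all supports of $\Psi$ are definable. Definable relations are closed under join, projection and substitution of variables. They are also closed under fixing a variable to a value $a$, which is done by substituting $P_a$ for it.

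By Lemma 1, every definable relation is *rectangular*: at any variable, two rows that meet are equal.

**Lemma 6** *Suppose that (B) holds and (D) fails. Then there are a set $U\subseteq\Omega$, an abelian group $Q\ne0$ and a surjection $\pi:U\to Q$ such that every relation*
$$\{\mathbf x\in U^k:\ \pm\pi(x_1)\pm\dots\pm\pi(x_k)=g\},\qquad k\ge1,\ g\in Q,$$
*is definable.*

*Proof.* Take a potential and a configuration that violate (D). Project to a minimal set of variables on which the configuration is still outside the support. This set has at least three variables. Fix all but three of them to their values in the configuration. We obtain a definable relation $R$ and values with
$$(a,b,c)\notin R,\qquad(a',b,c),\ (a,b',c),\ (a,b,c')\in R .$$
Choose $R$ of least cardinality with this property. Let $U_i$ and $R_{ij}$ be its projections to one and to two coordinates.

The relation $\{(x,y,z)\in R:(x,b)\in R_{12}\}$ is definable and contains the three triples, so it equals $R$. All nonempty rows of $R_{12}$ therefore contain $b$. Rectangularity gives $R_{12}=U_1\times U_2$. In the same way, $R_{ij}=U_i\times U_j$ for the other two pairs.

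Call two elements of $U_i$ equivalent if they have the same row in $R$. Membership in $R$ depends only on the equivalence classes. By rectangularity, any values of two coordinates determine exactly one class of the third. Let $U=U_3$, let $Q$ be its set of classes, and let $\pi$ be the quotient map. Then $\pi(c)\ne\pi(c')$.

Fix $(x_0,y_0,z_0)\in R$, and consider the definable relation
$$S=\{(z,z',z''):\ \exists x,y\ \ (x,y_0,z),\ (x_0,y,z'),\ (x,y,z'')\in R\}.$$
It has the form $\pi(z)+\pi(z')=\pi(z'')$ for an operation $+$ on $Q$. Any two of the three classes determine the third, and $\pi(z_0)$ is a two-sided identity.

The set of pairs in $U^2$ whose classes commute is definable from $S$. Its row at $z_0$ is all of $U$, and the row of each $z\in U$ contains $z_0$. By rectangularity it is $U^2$. Similarly, the set of triples whose classes associate is definable. Its row at $z_0$ is $U^2$, and the row of each $z\in U$ contains $(z_0,z_0)$. So it is $U^3$, and $Q$ is an abelian group.

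A signed sum is defined by a chain of copies of $S$, with auxiliary variables for the partial sums. The first partial sum is fixed to $z_0$, and the last to a preimage of $g$. □

The remaining argument uses the contradictory equations of (Tseitin, 1968). It follows the pattern of the width lower bounds for consistency methods in (Atserias *et al.*, 2007).

*Proof of Theorem 1, Part 2, when (B) holds and (D) fails.* Orient the edges of $K$, and choose $g_v\in Q$ with $\sum_vg_v\ne0$. At each vertex $v$, impose on $\xi\in Q^E$ the equation
$$\sum_{X\text{ leaving }v}\xi_X-\sum_{X\text{ entering }v}\xi_X=g_v. \tag{5.4}$$
By Lemma 6, there is an input $\phi_v\in\Psi$ whose support at $\mathbf p$ consists of the configurations in $U^{\partial v}$ whose images under $\pi$ satisfy (5.4). The left sides of the equations add up to zero, so the true marginal vanishes at $\mathbf p$.

Let $d$ be a domain of a narrow program. Call a configuration of $d$ *good* if it has three properties:

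- It agrees with $\mathbf p$ on $d\cap P$.
- Its values on $d\cap E$ lie in $U$.
- The images of these values extend to some $\xi\in Q^E$ that satisfies all equations except the one at a single vertex of $H(d)$.

The exceptional vertex can be moved to any other vertex of $H(d)$. To do so, change $\xi$ along a path in $K-(d\cap E)$, which leaves the values on $d$ unchanged. Together with (5.1), this shows that for $d\subseteq d'$ every good configuration of $d$ extends to a good configuration of $d'$. By (5.1), every good configuration of $d'$ also restricts to a good configuration of $d$.

We claim that every potential computed by the program is positive on all good configurations. This holds for the inputs, since $v\notin H(\partial v\cup P)$, and it holds for neutral elements. Combination preserves the claim by the restriction property, and marginalization preserves it by the extension property. Inversion does not change the support.

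Finally, $\mathbf p$ is a good configuration of $P$, because all equations but one can be solved along a spanning tree of $K$. So every narrow program has a positive output at $\mathbf p$, and all of them fail on this input. □

This completes the proof of Theorem 1. Both inductions also go through for pointwise sums and for multiplication by positive constants. Part 2 therefore remains true if programs may use these operations as well, for a finite set of programs as before.

### 5.4 Arbitrary Factorizations

For the full algebra of potentials, the expansion argument gives the exact width on a wider range of problems.

**Theorem 3** *Consider a projection problem with empty query in which each variable occurs in at most $q$ factors. Every program that is correct for all strictly positive potentials has width at least $w$.*

*Proof.* Suppose that the width is smaller. Take a haven $\beta$ in the graph that joins two variables when they share a factor.

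If $X$ occurs in $k_X$ factors, let $\tau_X$ map $k_X$ elements of $\Omega$ bijectively to the $k_X$-th roots of unity, and the other elements to zero. Then $\sum_a\tau_X(a)^j=0$ for $0<j<k_X$, while $\sum_a\tau_X(a)^{k_X}=k_X$.

The output is a rational function of the input entries, and it is regular where all entries are $1$. The program is therefore also correct for the complex inputs $\phi_i=1+\varepsilon_i\prod_{X\in s_i}\tau_X$ with small $\varepsilon$. In the true answer, $\prod_i\varepsilon_i$ has the coefficient $\prod_Xk_X\ne0$.

For a set $T$ of factors, let $j_T(X)$ be the number of those containing $X$. Call $X$ *full* if $j_T(X)=k_X$, and *partial* if $0<j_T(X)<k_X$. We claim that for every computed $\eta$ with domain $d$, a nonzero coefficient $\eta_T$ has three properties:

- All partial variables lie in $d$.
- No factor in $T$ contains a variable of $\beta(d)$.
- $\eta_T$ is the product of $\prod_{X\text{ partial}}\tau_X^{j_T(X)}$ and a function of the full variables.

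The inputs and the neutral elements have these properties. Products over disjoint sets $T$ preserve them, and this covers combination and inversion as in Lemma 4. Summing out a partial variable gives zero. If another variable $X$ is summed out, then the connected set $\beta(d-\{X\})$ contains no partial variable. So either all its variables are full, or none of them occurs in a factor of $T$. The second alternative holds, because the set contains $\beta(d)$.

For the output, $d=\emptyset$ and $\beta(\emptyset)$ is nonempty. Its coefficient at $\prod_i\varepsilon_i$ is thus zero, a contradiction. □

## 6 Conclusion

For algebras of nonnegative potentials on a finite frame, the need for join trees is decided by the conditions (B) and (D). If both hold, division allows all inference to be done from a store of two-variable marginals, with domains that exceed the arity by at most two. If one fails, then on network problems no program made of combination, marginalization and division improves on an optimal covering join tree by more than $q$ variables. In particular, the worst-case width at fixed arity cannot be unbounded for some arity and yet sublinear for all arities.

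Three questions remain open. The first is the classification for max-product potentials, where the analytic argument of Section 5.2 is not available. The second is the same question for Gaussian potentials, where marginalization of quotients is only partial. The third concerns sets of factors that are not closed under marginalization, such as pairwise factors on binary variables. Theorem 1 classifies the algebra they generate, but not the smaller class of inputs.
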